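# How Many Symmetric Polynomial Features Does a Deep Convolutional Neural Network Need on the Sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep convolutional neural networks (DCNNs) approximate functions of symmetric polynomial features of degree $n$ by extracting the first $n$ elementary symmetric polynomials, which puts $n$ in the exponent of the network size. We ask how many of these features are needed on the unit sphere at a given accuracy. We prove that, in every dimension, the first $k$ of them determine each symmetric polynomial of degree $n$ and norm one up to an error $30n^2\exp(-ck^3/n^2)$. No other continuous features do essentially better: for $\epsilon\le 1/n$, the optimal number of features on $\mathbb S^{d-1}$ has the exact order $K=\min\{d,n,(n^2\log(1/\epsilon))^{1/3}\}$. At polynomial accuracy this is $n^{2/3+o(1)}$ for $d\ge n$, whereas the cube requires $n^{1-o(1)}$. Consequently, the optimal size of a downsampled DCNN for functions with symmetric polynomial features is $\epsilon^{-\Theta(K)}$, up to a polynomial factor in $d$.

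**Keywords:** convolutional neural networks; feature extraction; symmetric polynomials; curse of dimensionality; degree principle

**MSC:** 68T07, 41A46, 41A17, 05E05

## 1. Introduction

The success of deep convolutional neural networks is commonly attributed to their ability to extract a few informative features from a high-dimensional input. Approximation theory has made parts of this explanation precise. DCNNs are universal [1], they simulate fully connected networks when downsampling is allowed [2], and their rates for Sobolev functions on the sphere have been studied in [3].

These rates deteriorate as the input dimension $d$ grows. Mao, Shi and Zhou [4] therefore considered functions of polynomial and symmetric polynomial features on the cube. Huang [5] transferred this setting to the sphere and studied
$$f^*(x)=f(Q_1(x),\dots,Q_{d^*}(x)),\qquad x\in\mathbb S^{d-1},\tag{1}$$
where $f$ is Lipschitz-$\beta$ and the $Q_j$ are symmetric polynomials of degree $n<d^*\le d$. Each $Q_j$ is a function of the elementary symmetric polynomials $q_1,\dots,q_n$. This yields the error bound $O(n^{(d+3)\beta}N^{-\beta/n})$ with $N$ neurons in the last layer [5, Theorem 3].

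That reduction does not use the geometry of the sphere. The relation $2q_2=q_1^2-1$ removes one feature, but the other $n-1$ are algebraically independent. We ask a quantitative question: *how many features are needed to recover all bounded symmetric polynomials of degree $n$ on the sphere within $\epsilon$?* The answer is governed by
$$K(n,d,\epsilon)=\min\Big\{d,\ n,\ \big(n^2\log(1/\epsilon)\big)^{1/3}\Big\}.\tag{2}$$
Theorem 1 shows that most of the list $q_1,\dots,q_n$ can be discarded. Theorem 2 gives a matching lower bound for arbitrary continuous features, and Theorem 3 determines the order of the exponent in the network size.

Several earlier results are related. For the class of all continuous symmetric functions, latent dimension bounds were obtained by topological methods in [6,7]. For bounded degree, the degree principles of Timofte [8] and Riener [9] give exact reductions that are linear in $n$. The closest quantitative results concern moment matching. Han and Shiragur [10] obtain an exponent $n^{1/3+o(1)}$ by covering the laws of the profile of $n$ samples, which are particular symmetric polynomials on the simplex. Kayal, Magniez, Sen and Szabó [11] compare the expectations of a bounded symmetric polynomial under two laws of integer frequencies with matching moments. Theorem 1 is instead pointwise and holds on the whole sphere. To our knowledge, no bound sublinear in $n$ was known for our question.

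We borrow several ideas. Perturbing the coefficients of a real-rooted polynomial is the method of [9]. The study of points with prescribed power sums goes back to Ursell [12], and Lemma 3 is a quantitative counterpart of the connectedness theorem of Arnold, Givental and Kostov (see [13]). Identity (11) is a form of Bolshev's recursion for order statistics [14, Chapter 9].

## 2. Preliminaries

Throughout, $d\ge3$, $n\ge2$, and $|\cdot|$ is the Euclidean norm. Unnumbered constants $c,C>0$ may change from line to line. They are absolute, except that in Section 3.3 they may depend on the filter length $s$ and on $\beta$. We have not optimized any constant.

### 2.1. Deep Convolutional Neural Networks with Downsampling

**Definition 1** ([2,5]). Fix $s\ge2$ and let $\sigma(u)=\max\{u,0\}$. A downsampled DCNN starts from $h^{(0)}=x$ and applies layers $h\mapsto\sigma(w^{(j)}*h-b^{(j)})$ with filters supported in $\{0,\dots,s\}$. Selected layers are followed by a downsampling $\mathfrak D_D(v)=(v_{iD})_i$. In the other layers, all bias entries except the first $s$ and the last $s$ are equal. The output is a linear functional of the last layer. The *architecture* consists of the depth and the downsampling positions and factors. Its *size* is the total number of neurons.

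We use the convolutional factorization of [1,2] in the following form; see also [5, (30)–(37)].

**Proposition 1** ([2]). *Let $A\in\mathbb R^{m\times D}$ and $b\in\mathbb R^m$. On any compact set of inputs $h$, the vector $\sigma(Ah-b)$, padded with zeros to length at most $2m+s+1$, is produced by $\lceil mD/(s-1)\rceil$ convolutional layers followed by $\mathfrak D_D$.*

### 2.2. Symmetric Polynomial Features on the Sphere

Let $\mathcal P_n$ be the set of real symmetric polynomials $Q$ of degree at most $n$ with $|Q|\le1$ on $\mathbb S^{d-1}$. Write $p_j(x)=\sum_ix_i^j$. By Newton's identities, two points have the same $q_1,\dots,q_k$ if and only if they have the same $p_1,\dots,p_k$.

**Definition 2.** The *feature number* $\kappa(n,d,\epsilon)$ is the least $m$ for which there is a continuous $\Phi:\mathbb S^{d-1}\to\mathbb R^m$ such that every $Q\in\mathcal P_n$ satisfies $\|Q-g\circ\Phi\|_\infty\le\epsilon$ for some continuous $g:\mathbb R^m\to\mathbb R$.

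### 2.3. Entire Functions and B-Splines

If $g$ is entire of exponential type at most $a$ and $|g|\le1$ on $\mathbb R$, then [15, Theorem 6.2.4]
$$|g(w)|\le e^{a|\operatorname{Im}w|},\qquad w\in\mathbb C.\tag{3}$$

For $t_0<\dots<t_r$, let $M(\cdot\,|\,t_0,\dots,t_r)\ge0$ be the B-spline with integral one. It represents divided differences:
$$G[t_0,\dots,t_r]=\frac1{r!}\int G^{(r)}(t)\,M(t\,|\,t_0,\dots,t_r)\,dt.$$
For every knot sequence and every $L\ge1$, the bound of Scherer and Shadrin [16] on the condition number of the B-spline basis gives
$$\sum_j|b_j|\le L2^L\Big\|\sum_jb_jM(\cdot\,|\,t_j,\dots,t_{j+L})\Big\|_{L_1}.\tag{4}$$
Finally, Stein's form of Kolmogorov's inequality [17] gives, for $0<L<r$,
$$\|S^{(r-L)}\|_{L_1(\mathbb R)}\le2\,\|S\|_{L_1(\mathbb R)}^{L/r}\,\|S^{(r)}\|_{L_1(\mathbb R)}^{1-L/r}.\tag{5}$$
By mollification, (5) also holds when $S^{(r)}$ is a finite measure and its norm is the total variation.

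## 3. Approximating Functions with Symmetric Features on the Sphere

Our first result is an approximate form of the fundamental theorem of symmetric polynomials.

**Theorem 1.** *Let $k\ge2$, and let $x,y\in\mathbb S^{d-1}$ satisfy $q_j(x)=q_j(y)$ for $1\le j\le k$. Then, with $c_0=300^{-2}$,*
$$|Q(x)-Q(y)|\le30\,n^2\exp\big(-c_0k^3/n^2\big)\qquad\text{for all }Q\in\mathcal P_n.$$

### 3.1. Proof of Theorem 1

We need three lemmas. For a set $I$ of indices on which the coordinates of $z$ are distinct, put
$$v_i=\prod_{j\in I\setminus\{i\}}(z_i-z_j)^{-1},\qquad \partial_IQ(z)=\sum_{i\in I}v_i\,\partial_iQ(z).$$
Thus $\partial_IQ(z)$ is the divided difference of the data $(z_i,\partial_iQ(z))_{i\in I}$.

**Lemma 1.** *If $Q\in\mathcal P_n$, $z\in\mathbb S^{d-1}$ and $|I|=m\ge3$, then $|\partial_IQ(z)|\le(en/\sqrt m)^m$.*

*Proof.* A point $w\in\mathbb C^d$ with $\sum w_i^2=1$ can be written as $w=u\cosh a+iu'\sinh a$, where $a\ge0$ and $u,u'$ are real and orthonormal. Applying (3) to the trigonometric polynomial $Q(u\cos\theta+u'\sin\theta)$ at $\theta=ia$ gives
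$$|Q(w)|\le e^{na}\le e^{n|\operatorname{Im}w|}.$$

Let $\omega(t)=\prod_{i\in I}(t-z_i)$. For $\zeta\in\mathbb C$, obtain $z(\zeta)$ from $z$ by replacing the coordinates in $I$ with the roots of $\omega-\zeta$. By symmetry, $Q(z(\zeta))$ is a polynomial in $\zeta$. Its derivative at zero is $\partial_IQ(z)$, because $v_i=1/\omega'(z_i)$.

Since $m\ge3$, the first two power sums of the roots do not depend on $\zeta$, so $\sum z_i(\zeta)^2=1$. Each root $t$ satisfies $|\operatorname{Im}t|^m\le|\omega(t)|=|\zeta|$. Hence $|Q(z(\zeta))|\le e^{n\sqrt mR}$ for $|\zeta|=R^m$. Cauchy's estimate with $R=\sqrt m/n$ proves the lemma. □

The next lemma is where the constraint $\sum z_i^2=1$ produces the exponent $3/2$.

**Lemma 2.** *If $Q\in\mathcal P_n$, $z\in\mathbb S^{d-1}$, $|I|=k+1$ and $1\le L\le k-2$, then*
$$|\partial_IQ(z)|\le\eta\sum_{i\in I}|v_i||z_i|\tag{6}$$
*with $\eta=10n^2\big(110\,n\sqrt L\,k^{-3/2}\big)^L$.*

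*Proof.* Choose $i_0\in I$ with $|z_{i_0}|$ minimal. List the other values as $t_0<\dots<t_r$, where $r=k-1$. For $t_j=z_i$, set
$$u_j=v_i(z_i-z_{i_0})=\prod_{l\ne j}(t_j-t_l)^{-1}.$$
Then $U:=\sum_j|u_j|\le2\sum_{i\in I}|v_i||z_i|$. If $t_j$ has the least modulus among $t_0,\dots,t_r$, the arithmetic–geometric mean inequality gives
$$|u_j|^{-1}\le2^r\prod_{l\ne j}|t_l|\le(2/\sqrt r)^r.$$
Therefore
$$(r!\,U)^{1/r}\ge r^{3/2}/(2e).\tag{7}$$

Let $G$ be a polynomial with $G(z_i)=(\partial_iQ(z)-\partial_{i_0}Q(z))/(z_i-z_{i_0})$ for $i\in I\setminus\{i_0\}$. Since $\sum_iv_i=0$, we have $G[t_0,\dots,t_r]=\partial_IQ(z)$. In the same way, each $G[t_j,\dots,t_{j+L}]$ equals $\partial_JQ(z)$ for a set $J$ of $L+2$ indices. Lemma 1 gives
$$L!\,\big|G[t_j,\dots,t_{j+L}]\big|\le\tfrac13e^2n^2\,(en\sqrt L)^L.\tag{8}$$

Put $S=M(\cdot\,|\,t_0,\dots,t_r)/r!$. Then $\|S\|_{L_1}=1/r!$ and $S^{(r)}=(-1)^r\sum_ju_j\delta_{t_j}$. The differentiation formula for B-splines gives $S^{(r-L)}=\sum_{j=0}^{r-L}b_jM(\cdot\,|\,t_j,\dots,t_{j+L})$ for some $b_j$. By (4), (5) and (7),
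$$\sum_j|b_j|\le4^L\cdot2U\,(r!\,U)^{-L/r}\le2U\,(8e\,r^{-3/2})^L.$$
Integration by parts yields
$$\partial_IQ(z)=\int G^{(r)}S=(-1)^{r-L}L!\sum_jb_j\,G[t_j,\dots,t_{j+L}].$$
With (8), we obtain $|\partial_IQ(z)|\le5n^2U(8e^2n\sqrt L\,r^{-3/2})^L$. Since $r\ge2k/3$, (6) follows. □

We now pass from derivatives to differences, with no loss depending on $d$.

**Lemma 3.** *Let $k\ge2$ and $Q\in\mathcal P_n$. Suppose that, for some $\eta>0$, (6) holds for every $z\in\mathbb S^{d-1}$ and every set $I$ of $k+1$ indices with distinct coordinates. If $x,y\in\mathbb S^{d-1}$ have the same $p_1,\dots,p_k$, then $|Q(x)-Q(y)|\le\eta$.*

*Proof.* We may assume $y_1\le\dots\le y_d$. Let $V\subset\mathbb S^{d-1}$ be the set of points with the same $p_1,\dots,p_k$ as $y$. Put $\psi(t)=t|t|/2$ and
$$W(z)=\sum_i|\psi(z_i)-\psi(y_i)|,$$
so that $0\le W\le1$ on $V$. Let $z$ minimize $W$ on the compact set
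$$E=\{z\in V:\ |Q(z)-Q(x)|\le\eta\,(W(x)-W(z))\},$$
which contains $x$. Sorting preserves $Q$ and does not increase $W$, so we may assume $z_1\le\dots\le z_d$. It suffices to prove $z=y$.

Suppose $z\ne y$. The step function $\Delta(t)=\#\{i:z_i\le t\}-\#\{i:y_i\le t\}$ is nonzero, and
$$\int\Delta(t)\,jt^{j-1}dt=p_j(y)-p_j(z)=0,\qquad1\le j\le k.$$
Hence $\Delta$ has at least $k$ sign changes. Choose $\xi_0<\dots<\xi_k$, different from all coordinates of $y$ and $z$, at which its signs alternate. If $\Delta(\xi_l)>0$, choose $i_l$ with $z_{i_l}<\xi_l<y_{i_l}$ and call it *rising*. Otherwise choose $i_l$ with $y_{i_l}<\xi_l<z_{i_l}$ and call it *falling*.

If $i_l$ is rising, then $z_{i_l}<z_{i_{l+1}}$. If it is falling, then $y_{i_l}<y_{i_{l+1}}$. In both cases $i_l<i_{l+1}$. So $I=\{i_0,\dots,i_k\}$ has $k+1$ elements, and two of the values $z_{i_l}$ can coincide only when a falling index is immediately followed by a rising one.

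Let $\omega(t)=\prod_{i\in I}(t-z_i)$. Its sign just to the right of a rising $z_{i_l}$ is $(-1)^{k-l}$, and its sign just to the left of a falling $z_{i_l}$ is $(-1)^{k-l+1}$. The two types alternate, so all these signs have a common value $\varsigma$. For small $\zeta>0$, the equation $\omega(t)=\varsigma\zeta$ therefore has $k+1$ distinct real roots $z_i(\zeta)$, $i\in I$, and each moves monotonically from $z_i$ towards $y_i$.

Keep the other coordinates fixed. Only the constant coefficient of $\omega$ has changed, so $z(\zeta)\in V$. For small $\zeta>0$ we have $z_i'(\zeta)=\varsigma v_i$, with $v_i$ evaluated at $z(\zeta)$. Thus
$$\frac{d}{d\zeta}W(z(\zeta))=-\sum_{i\in I}|v_i||z_i(\zeta)|<0,\qquad \Big|\frac d{d\zeta}Q(z(\zeta))\Big|\le-\eta\,\frac d{d\zeta}W(z(\zeta)).$$
Integrating, and using continuity at $\zeta=0$, we find $z(\zeta)\in E$ and $W(z(\zeta))<W(z)$. This contradicts minimality. □

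**Proof of Theorem 1.** If $k\ge\min\{n,d\}$, then $Q(x)=Q(y)$. Otherwise let $L=\lfloor c_0k^3/n^2\rfloor$. If $L=0$, the claimed bound exceeds $2$. If $L\ge1$, then $L\le c_0k\le k-2$ and $110n\sqrt L\,k^{-3/2}\le110/300<1/e$. Lemmas 2 and 3 give $|Q(x)-Q(y)|\le10n^2e^{-L}$, which proves the theorem. □

For $0<\gamma<1$, define
$$k_\gamma=\min\Big\{d,\ n,\ \big\lceil\big(c_0^{-1}n^2\log(30n^2/\gamma)\big)^{1/3}\big\rceil\Big\}\le C\,K(n,d,\gamma/n).\tag{9}$$
Every $Q\in\mathcal P_n$ oscillates by at most $\gamma$ on each level set of $(q_1,\dots,q_{k_\gamma})$ in the sphere.

**Corollary 1.** *For every $x\in\mathbb S^{d-1}$ there is $z\in\mathbb S^{d-1}$ with at most $k_\gamma$ distinct coordinates such that $|Q(x)-Q(z)|\le\gamma$ for all $Q\in\mathcal P_n$.*

*Proof.* Put $k=k_\gamma$, and let $z$ maximize $p_{k+1}$ among the points with the same $p_1,\dots,p_k$ as $x$. If $z$ had $k+1$ distinct coordinates, the perturbation of Lemma 1 with small real $\zeta$ would preserve $p_1,\dots,p_k$. It would change $p_{k+1}$ at the rate $(k+1)\sum_{i\in I}v_iz_i^k=k+1$, which is impossible. □

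**Remark 1.** The half-degree principle [8,9] locates an exact minimizer of $Q$ on the sphere among the points with at most $\max\{2,\lfloor n/2\rfloor\}$ distinct coordinates. By Corollary 1, $O(n^{2/3}\log^{1/3}n)$ distinct coordinates suffice for any fixed inverse polynomial accuracy.

### 3.2. The Optimal Number of Features

We next show that the truncated list of elementary symmetric polynomials is optimal in order among all continuous feature maps.

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*
$$c\,K(n,d,\epsilon)\le\kappa(n,d,\epsilon)\le C\,K(n,d,\epsilon/n).$$
*The upper bound is attained by $\Phi=(q_1,\dots,q_k)$ with $k=k_{\epsilon/2}$. In particular, $\kappa(n,d,\epsilon)\asymp K(n,d,\epsilon)$ if also $\epsilon\le1/n$.*

For the lower bound we construct a bounded symmetric function that detects a single coordinate at a prescribed position $\tau$. Define
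$$\phi(u)=1-\alpha\int_0^ut\,(\sin t/t)^{10}\,dt,$$
with $\alpha$ chosen so that $\phi(+\infty)=0$. This function is even, decreasing on $[0,\infty)$, and entire of exponential type $10$. We have $1-\phi(u)\sim\alpha u^2/2$ near zero, and $\phi(u)\le\min\{\phi(1),\alpha u^{-8}\}$ for $u\ge1$. Hence, for an absolute constant $b>0$,
$$1-\phi(u)\ge bu^2\quad(0\le u\le1),\qquad 1-\phi(u)\ge\exp(-u^{-8}/b)\quad(u\ge1).\tag{10}$$

Let $R_1,\dots,R_d$ be independent positive random variables with $\mathbb P(R_i\ge u)=\phi(u)$ for $u\ge0$. For $x\in\mathbb R^d$, put $Y_i=|x_i-\tau|/R_i$. Let $\mathbf r=(r_l)_{l\ge1}$ be positive and nondecreasing, with
$$a(\mathbf r):=10\Big(\sum_lr_l^{-2}\Big)^{1/2}<\infty.$$
A set $B\subset\{1,\dots,d\}$ *passes* $\mathbf r$ if $\#\{i\in B:Y_i\le r_l\}<l$ for all $l\ge1$. Let $P_B^{\mathbf r}(x)$ be the probability of this event.

**Lemma 4.** *$P_B^{\mathbf r}$ extends to an entire function of $z_B=(z_i)_{i\in B}$, and $|P_B^{\mathbf r}(z)|\le\exp\big(a(\mathbf r)|\operatorname{Im}z_B|\big)$.*

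*Proof.* Write $\mathbf r^{(l)}=(r_{l+1},r_{l+2},\dots)$. If $B$ does not pass, let $l$ be the largest index at which the condition fails. Then $A=\{i\in B:Y_i\le r_l\}$ has exactly $l$ elements, and $B\setminus A$ passes $\mathbf r^{(l)}$. Conversely, suppose that $A\subset B$ has $l\ge1$ elements, that $Y_i\le r_l$ on $A$, and that $B\setminus A$ passes $\mathbf r^{(l)}$. Then $l$ is the largest failing index and $A$ is the set just described. By independence,
$$P_B^{\mathbf r}(x)=1-\sum_{\emptyset\ne A\subset B}P_{B\setminus A}^{\mathbf r^{(|A|)}}(x)\prod_{i\in A}\phi\Big(\frac{x_i-\tau}{r_{|A|}}\Big).\tag{11}$$

We use induction on $|B|$, starting from $P_\emptyset^{\mathbf r}=1$. By (3), a term with $|A|=l$ is entire and has modulus at most
$$\exp\Big(10\sqrt l\,r_l^{-1}|\operatorname{Im}z_A|+a(\mathbf r^{(l)})|\operatorname{Im}z_{B\setminus A}|\Big)\le\exp\big(a(\mathbf r)|\operatorname{Im}z_B|\big).$$
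Here we used the Cauchy–Schwarz inequality and $lr_l^{-2}\le\sum_{j\le l}r_j^{-2}$. This proves the bound with an extra factor $2^{|B|}$. Since $0\le P_B^{\mathbf r}\le1$ at real points, applying (3) to $w\mapsto P_B^{\mathbf r}(\operatorname{Re}z+w\operatorname{Im}z)$ at $w=i$ removes the factor. □

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ with the following property. If $1\le k\le\min\{d-1,c_1n\}$ and $\delta=\exp(-C_1(1+k^3/n^2))$, then there are a continuous $X:[0,1]^k\to\mathbb S^{d-1}$ and $Q_1,\dots,Q_k\in\mathcal P_n$ with*
$$Q_j(X(u))\le-\delta\ \text{ if }u_j=0,\qquad Q_j(X(u))\ge\delta\ \text{ if }u_j=1.\tag{12}$$

*Proof.* Let $\lambda=k^{-3/2}/8$ and $X_i(u)=(2k+2i-2+u_i)\lambda$ for $i\le k$. These coordinates lie in $[\frac1{4\sqrt k},\frac1{2\sqrt k}]$. Put $X_{k+1}=(1-\sum_{i\le k}X_i^2)^{1/2}\ge\sqrt3/2$, and let the remaining coordinates vanish. Fix $j$ and set
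$$\tau=(2k+2j-2)\lambda,\qquad L=\lceil6000^2k^3/n^2\rceil,\qquad r_l=\tfrac\lambda2\max\{L,\ L^{1/4}l^{3/4}\}.$$
Then $\sum_lr_l^{-2}\le12/(\lambda^2L)=768k^3/L$, so $a(\mathbf r)\le n/20$. Define
$$F(z)=\sum_{B\subset\{1,\dots,d\}}P_B^{\mathbf r}(z)\prod_{i\in B}\sin^2\frac{\pi z_i}{2\tau}\prod_{i\notin B}\cos^2\frac{\pi z_i}{2\tau}.$$
This function is symmetric and entire. At real points it is a convex combination of the $P_B^{\mathbf r}$, so $0\le F\le1$ there.

*The face $u_j=0$.* Here $X_j=\tau$. The terms with $j\notin B$ contain a vanishing cosine, and the terms with $j\in B$ vanish because $Y_j=0$. Thus $F(X(u))=0$.

*The face $u_j=1$.* Only sets $B\subset\{1,\dots,k+1\}$ contribute. List $1,\dots,k$ in the order $j,j-1,j+1,j-2,\dots$, omitting indices out of range, and append $k+1$. The $l$-th index $i_l$ satisfies $|X_{i_l}-\tau|\ge l\lambda/2$, and hence
$$|X_{i_l}-\tau|/r_l\ge\min\{l/L,\ (l/L)^{1/4}\}.$$
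On the event that $Y_{i_l}>r_l$ for all $l\le k+1$, every contributing set passes. By (10), with an absolute constant $C_2$,
$$F(X(u))\ge b^L\Big(\frac{L!}{L^L}\Big)^2\exp\Big(-\frac1b\sum_{l>L}\frac{L^2}{l^2}\Big)\ge e^{-C_2L}=:4\delta'.$$

*Passage to a polynomial.* We have $|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)\le e^{2(\operatorname{Im}w)^2}$ and $\tau^{-2}\le16k$. Lemma 4 therefore gives
$$|F(z)|\le\exp\big(\tfrac n{20}|\operatorname{Im}z|+80k|\operatorname{Im}z|^2\big).$$
If $c_1\le1/3200$, then $|F(\zeta x)|\le e^{n/5}$ for $x\in\mathbb S^{d-1}$ and $|\zeta|=2$. The Taylor polynomial $T$ of $F$ of total degree $n$ at the origin is real and symmetric. Cauchy's estimates in $\zeta$ give
$$\|F-T\|_{L_\infty(\mathbb S^{d-1})}\le2^{-n}e^{n/5}\le e^{-n/3}.$$
Since $1\le L\le(c_1+6000^2c_1^3)n$, this is at most $\delta'$ when $c_1$ is small enough. Then $Q_j=T/2-\delta'$ belongs to $\mathcal P_n$ and satisfies (12) with $\delta'/2$ in place of $\delta$. Finally, $\delta'/2\ge\delta$ when $C_1$ is large enough. □

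**Proof of Theorem 2.** For the upper bound, take $\Phi$ as stated and $Q\in\mathcal P_n$. On the compact set of pairs with $|Q(x)-Q(y)|\ge\epsilon$ we have $\Phi(x)\ne\Phi(y)$. Hence, for some $\Lambda>0$,
$$|Q(x)-Q(y)|\le\epsilon+\Lambda|\Phi(x)-\Phi(y)|\qquad\text{for all }x,y\in\mathbb S^{d-1}.$$
The Lipschitz function $g(u)=\min_y\{Q(y)+\Lambda|u-\Phi(y)|\}$ satisfies $Q-\epsilon\le g\circ\Phi\le Q$. Now use (9).

For the lower bound, let $\epsilon_0=e^{-4C_1}$, $K=K(n,d,\epsilon)$ and $c'=\min\{1/2,\,c_1,\,(4C_1)^{-1/3}\}$. If $c'K\ge1$, apply Lemma 5 with $k=\lfloor c'K\rfloor$. Otherwise take $k=1$, $Q_1=q_1/\sqrt d$, and a path $X$ from $-(1,\dots,1)/\sqrt d$ to its antipode. In either case,
$$\text{(12) holds with }\delta=\sqrt\epsilon\text{ for some }k\text{ with }c'K/2\le k\le n.\tag{13}$$

Suppose that $\Phi$ has $m<k$ components and that $\|Q_j-g_j\circ\Phi\|_\infty\le\epsilon$ for all $j$. Since $\epsilon<\sqrt\epsilon$, we can replace the $g_j$ by polynomials while keeping the errors below $\sqrt\epsilon$. Put $g=(g_1,\dots,g_k)$. By (12) and the Poincaré–Miranda theorem, the range of $g\circ\Phi\circ X$ contains a neighbourhood of $0$ in $\mathbb R^k$. But $g(\mathbb R^m)$ has measure zero. Thus $\kappa\ge k$. □

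**Remark 2.** The saving is not available on $[0,1]^d$ with $d\ge n$. Fix $0<a<1$ and let $k=\lfloor n^{1-a}\rfloor$. Take rescaled copies of one smooth nonnegative bump of height one, supported in the intervals $((j-1)/k,j/k)$. For large $n$, Jackson's theorem approximates them within $1/n$ by polynomials $\pi_j$ of degree $n$. Put $Q_j=\frac1{2d}\sum_i\pi_j(x_i)-\frac1{8k}$. Let $u_j$ move a block of $\lfloor d/k\rfloor$ coordinates from $(j-1)/k$ to the peak of the $j$-th bump, leaving the unused coordinates at zero. Then (12) holds with $\delta=1/(16k)>1/n$, so at least $k$ features are needed at accuracy $1/n$. Table 1 compares the two domains.

**Table 1.** Number of features at accuracy $1/n$, for $d\ge n$.

| Domain | Features | Number |
|---|---|---|
| $\mathbb S^{d-1}$ [5] | $q_1,\dots,q_n$ | $n$ |
| $[0,1]^d$ (Remark 2) | optimal | $n^{1-o(1)}$ |
| $\mathbb S^{d-1}$ (Theorem 2) | optimal | $\asymp n^{2/3}\log^{1/3}n$ |

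### 3.3. The Optimal Size of the Network

Let $\mathcal F$ be the class of functions (1) with $Q_j\in\mathcal P_n$ and $\|f\|_{W_\infty^\beta([-1,1]^{d^*})}\le1$. As in [5], this norm is the sum of the supremum norm and the Lipschitz-$\beta$ seminorm. Let $\mathcal N(\epsilon)$ be the least size of an architecture in Definition 1 that approximates every member of $\mathcal F$ uniformly within $\epsilon$.

**Theorem 3.** *Let $s\ge2$ and $0<\beta\le1$. There are $c,C,\epsilon_1>0$, depending only on $s$ and $\beta$, such that for $n<d^*\le d$ and $0<\epsilon\le\min\{\epsilon_1,1/d^*\}$,*
$$\epsilon^{-cK}\le\mathcal N(\epsilon)\le d^{\,C}\epsilon^{-CK},\qquad K=K(n,d,\epsilon).$$

Theorem 2 does not control the Lipschitz constant of the outer function, so we use a covering argument.

**Lemma 6.** *For $0<\gamma<1$ and $k=k_{\gamma/2}$, there is a set $Z\subset\mathbb S^{d-1}$ with $|Z|\le d\,(Cn/\gamma)^{4k}$ such that every $x\in\mathbb S^{d-1}$ has some $z\in Z$ with $\sup_{Q\in\mathcal P_n}|Q(x)-Q(z)|\le\gamma$.*

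*Proof.* By Corollary 1, at a cost of $\gamma/2$ we may assume that $x$ has at most $k$ distinct coordinates. Put $\theta=\gamma/(13n)$. Round each multiplicity $m$ down to the nearest number $\lceil(1+\theta^2)^l\rceil$, $l\ge0$, and replace the surplus coordinates by zero. There are at most $\theta^2m$ of them, so $x$ moves by at most $\theta$.

After a permutation, the new vector lies in the unit ball of one of at most $(3\theta^{-2}\log d)^k$ subspaces of dimension at most $k$. Each ball has a $\theta$-net of at most $(3/\theta)^k$ points. Let $Z$ consist of the radial projections onto the sphere of those net points that lie within $2\theta$ of it.

A permutation of $x$ is then within Euclidean distance $4\theta$, and so within geodesic distance $2\pi\theta$, of a point of $Z$. By Bernstein's inequality on great circles, each $Q\in\mathcal P_n$ changes by at most $2\pi n\theta\le\gamma/2$. The bound on $|Z|$ follows from $(\log d)^k\le k!\,d\le n^kd$. □

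**Proof of Theorem 3.** *The outer function.* Write $\mathbf Q=(Q_1,\dots,Q_{d^*})$, and set $\gamma=(\epsilon/4)^{1/\beta}/d^*$ and $\Lambda=(\epsilon/4)^{1-1/\beta}$. Then $t^\beta\le\epsilon/4+\Lambda t$ for $t\ge0$, and $\Lambda d^*\gamma=\epsilon/4$. With $Z$ from Lemma 6, put
$$g(u)=\min_{z\in Z}\big\{f(\mathbf Q(z))+\Lambda\|u-\mathbf Q(z)\|_1\big\}.$$
We have $-\epsilon/4\le g\circ\mathbf Q-f^*\le3\epsilon/4$. Hence $\|g\circ\hat{\mathbf Q}-f^*\|_\infty\le\epsilon$ whenever $\hat{\mathbf Q}$ approximates each component of $\mathbf Q$ within $\gamma$. A feedforward ReLU network with $O(d^*|Z|)$ units computes $g$ exactly. Since $n<d^*\le1/\epsilon$, (9) gives $|Z|\le d\,\epsilon^{-CK}$.

*The features.* Let $Q\in\mathcal P_n$. After multiplying its homogeneous parts by powers of $p_2$, we may assume that $Q$ is the sum of two symmetric forms of degrees $n$ and $n-1$. They are the even and odd parts of $Q$, so each is bounded by one on the sphere. For such a form $H$, write $z=u\cosh1+iu'\sinh1$ with $u,u'$ real. Then $|H(u\cos\theta+u'\sin\theta)|\le|z|^{\deg H}$ for real $\theta$, and (3) gives $|H(z)|\le(e|z|)^{\deg H}$.

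Write $Q=\tilde Q(q_1,\dots,q_n)$. A monic polynomial whose coefficients have modulus at most one has roots of modulus at most two. Hence $|\tilde Q|\le2(2e\sqrt d)^n$ on the unit polydisc, and the same bound holds for the coefficients of $\tilde Q$. Its monomials correspond to partitions of integers up to $n$, so there are at most $e^{C\sqrt n}$ of them.

The $q_j$ are computed by the recursion
$$q_j(x_1,\dots,x_i)=q_j(x_1,\dots,x_{i-1})+x_i\,q_{j-1}(x_1,\dots,x_{i-1}).$$
Thus $\mathbf Q$ is computed by a circuit of fixed shape with $G\le Cnd+d^*e^{C\sqrt n}$ additions and multiplications. All its constants and values are bounded by $A=(Cd)^{2n}$.

By [18, Proposition 3] and rescaling, a product on $[-2A,2A]^2$ is approximated within $\nu$ by $O(\log(A/\nu))$ ReLU units. As long as the errors are at most one, each gate multiplies the largest error by at most $3A$ and adds at most $\nu$. So $\nu=\gamma(4A)^{-G}$ gives the required $\hat{\mathbf Q}$, using $O(G^2\log(A/\gamma))$ units.

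For small $\epsilon_1$ we have $K\ge n^{2/3}$, so the whole network has $N\le d^C\epsilon^{-CK}$ units. By carrying $\sigma(\pm x_i)$ and all earlier units forward, it becomes a layered network of depth and width $O(N+d)$. Proposition 1 converts this into a DCNN of size $O((N+d)^5)$ whose architecture does not depend on $f^*$.

*The lower bound.* Take $Q_1,\dots,Q_k$ from (13) and let the other features vanish. By the Poincaré–Miranda theorem, their joint range contains $[-\sqrt\epsilon,\sqrt\epsilon]^k$. For small $\epsilon_1$, this cube contains a grid of spacing $8\epsilon$ with at least $(4\sqrt\epsilon)^{-k}\ge\epsilon^{-k/4}$ points.

Every assignment of the values $\pm2\epsilon$ to the grid extends to a $\frac12$-Lipschitz function bounded by $2\epsilon$, whose $W_\infty^\beta$ norm is at most one. An architecture that approximates $\mathcal F$ within $\epsilon$ therefore shatters a set of preimages of the grid points. An architecture of size $\mathcal N$ has $O(s\mathcal N)$ weights even without weight sharing, so its VC dimension is at most $C\mathcal N^2$ [19, Theorem 8.7]. Hence $C\mathcal N(\epsilon)^2\ge\epsilon^{-k/4}$. This gives $\mathcal N(\epsilon)\ge\epsilon^{-k/16}\ge\epsilon^{-cK}$ for small $\epsilon_1$. □

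**Remark 3.** The bound of [5, Theorem 3] requires a number of neurons of order $n^{(d+3)n}\epsilon^{-n/\beta}$. Theorem 3 makes the dependence on $d$ polynomial and reduces the exponent to $o(n)$ whenever $\log(1/\epsilon)=o(n)$. For example, if $d$ and $1/\epsilon$ are bounded by a fixed power of $n$, then $\log\mathcal N(\epsilon)\asymp n^{2/3}\log^{4/3}n$. For $\log(1/\epsilon)\ge n$, the theorem shows that an exponent of order $n$ is necessary. Our networks use only ReLU activations and many downsampling layers, whereas the construction in [5] uses two convolutional groups and a sigmoidal last layer.

## 4. Conclusions

On the unit sphere, the bounded symmetric polynomials of degree $n$ are determined to accuracy $\epsilon\le1/n$ by a number of features of exact order $\min\{d,n,(n^2\log(1/\epsilon))^{1/3}\}$. The first elementary symmetric polynomials attain this order, and no comparable saving is possible on the cube. The same quantity gives the optimal exponent in the size of a downsampled DCNN, up to a constant factor. For a fixed accuracy and $n\to\infty$, the two bounds of Theorem 2 differ by a factor of order at most $(\log n)^{1/3}$. We do not know whether this factor is needed, or whether the upper bound of Theorem 3 can be attained with only two convolutional groups.
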